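# THE NUMBER OF RESPONSE TRANSFORMATIONS NEEDED FOR LONGITUDINAL DIMENSION REDUCTION WITH POLYNOMIAL LINKS

Claude

*Autonomous unpublished manuscript*

*Abstract:* The transformation method for longitudinal sufficient dimension reduction obtains one vector in the central subspace from each transformation of the response. We study how many transformations make it exhaustive at the population level. We assume normal covariates with separable covariance, additive normal errors and an identity working link. The regression function is a polynomial of degree at most $q$ in $d$ indices that satisfies the coverage condition of sliced inverse regression. For $q=2$, the first $d$ powers suffice. For fixed odd $q\ge3$, the smallest family that is exhaustive for all such functions has $\{1+o(1)\}d^q/q!$ members as $d\to\infty$. For even $q\ge4$ we determine its size within a factor $2+o(1)$. Slice indicators with random cut points attain the upper bound, while powers can be exponentially worse. For every even $d\ge4$ we construct a cubic whose first $2^{d/2}-1$ powers all give the zero vector, although later powers recover the whole central subspace. The lower bounds hold for every cluster size and every working correlation structure.

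*Key words and phrases:* Borsuk–Ulam theorem, exhaustiveness, power transformation, quadratic inference function, sliced inverse regression.

## 1. Introduction

Sufficient dimension reduction replaces the predictors by a few linear combinations that retain all the regression information. These combinations span the central subspace, whose dimension $d$ is the structural dimension. A method is exhaustive if its population version recovers all of this subspace. Exhaustiveness comes before efficiency, since more data cannot restore a direction that is absent from the population target.

Many methods transform the response and extract one vector from each transformation. Examples use slice indicators (Li (1991)), powers (Yin and Cook (2002)), B-splines (Fung et al. (2002)) and within-slice responses (Cook and Ni (2006)). For longitudinal data, Li and Yin (2009) work at each time point separately, and Xu et al. (2016) use estimating equations for the central mean subspace. Bi and Qu (2015) minimize the quadratic inference function (QIF; Qu, Lindsay, and Li (2000)) for each of $s$ transformed responses, which brings in the intracluster correlation. They report that their simulations change little once $s\ge d$. They leave the choice of $s$ open, and suggest tuning it by the distance from the newest vector to the span of the earlier ones.

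Existing theory says little about the size of $s$. Yin and Li (2011, Theorem 2.2) show that finitely many random members of a characterizing family suffice for each fixed model, without bounding their number. For single-index polynomial links, Lee et al. (2024) show that some power, bounded in terms of the degree, has a nonzero first or second Hermite coefficient. Huang, Tian, and Lin (2023) prove that the $d$th eigenvalue in sliced inverse regression (SIR) is typically exponentially small for Gaussian process links. That result concerns signal strength rather than the number of transformations.

In this paper we count the transformations needed when the covariates and additive errors are normal and the link is a polynomial of degree at most $q$. We consider links for which SIR with unlimited slicing is exhaustive, so that any failure is due to the choice of transformations. For quadratic links, $s=d$ is correct and the suggested distance gives an exact stopping rule. Both statements fail for cubic links. For fixed odd $q\ge3$ and large $d$, the best family of $s$ transformations misses about
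$$\min\Big\{d,\ \frac{d^q}{q!\,s}\Big\}$$
directions in the worst case. The lower bound also covers joint transformations of the response trajectory and slices at quantiles. For powers, we show that the span can remain unchanged for exponentially many steps and then grow to the full central subspace.

Three earlier ideas enter the proofs. The Borsuk–Ulam theorem is a classical source of lower bounds in approximation theory (Hobby and Rice (1965); DeVore, Howard, and Micchelli (1989)). The main work here is to build a large sphere of links, *all* satisfying the coverage condition, to which it can be applied. The upper bound is a dimension count in the manner of Sontag (2002). The example for powers uses rotations with geometrically growing frequencies, as Derksen and Makam (2020) do to bound the degrees of invariants of cubic forms.

Section 2 describes the model and the population QIF. Section 3 gives the bounds. Section 4 treats their consequences for implementation, and Section 5 discusses what remains open. Proofs are in the Appendix.

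## 2. Quadratic Inference Function for Transformed Responses

A subject has covariates $\mathbf X=(\mathbf x_1,\ldots,\mathbf x_T)$, a $p\times T$ matrix, and responses $\mathbf Y=(Y_1,\ldots,Y_T)'$. We assume throughout that
$$Y_t=f(\mathbf B'\mathbf x_t)+\varepsilon_t,\qquad t=1,\ldots,T,\tag{2.1}$$
where $\mathbf B$ is $p\times d$ with orthonormal columns. The covariates are jointly normal with mean zero and $\mathrm{Cov}(\mathbf x_t,\mathbf x_{t'})=R_{tt'}\mathbf I_p$, for a positive definite correlation matrix $\mathbf R$. The errors are independent of $\mathbf X$ and jointly normal, with mean zero, common variance $\sigma^2$ and a positive definite covariance matrix. The link $f$ belongs to the space $\mathcal P_{d,q}$ of real polynomials of degree at most $q$ on $\mathbb R^d$. This space has dimension
$$N=\binom{d+q}{q}.$$

A *transformation* is a measurable function $h:\mathbb R\to\mathbb R$ of at most polynomial growth, applied to $\mathbf Y$ componentwise. Let $\mathbf M_0=\mathbf I_T,\mathbf M_1,\ldots,\mathbf M_J$ be the basis matrices for the working correlation. With the identity working link, the moment vector $\mathbf g(\mathbf b)$ has blocks
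$$\mathbf g_l(\mathbf b)=\mathbf X\mathbf M_l\{h(\mathbf Y)-\mathbf X'\mathbf b\},\qquad l=0,\ldots,J.$$
The population QIF is $Q(\mathbf b)=(\mathrm E\mathbf g)'\mathbf W^{-1}(\mathrm E\mathbf g)$, where $\mathbf W$ is positive definite and may depend on $\mathbf b$.

For a single visit, write $Z\sim N(0,\mathbf I_d)$ and $Y=f(Z)+\varepsilon$, and define
$$v_f(h)=\mathrm E\{Zh(Y)\},\qquad \mathcal S(f)=\mathrm{Span}\{v_f(h):h\text{ a transformation}\}.$$
Thus $\mathcal S(f)$ is the SIR subspace in index coordinates. The *coverage condition* is $\mathcal S(f)=\mathbb R^d$.

**Lemma 1.** *Under* (2.1), *the following hold.*

(a) *The unique minimizer of $Q$ is $\boldsymbol\gamma(h)=\mathbf Bv_f(h)$, for every $T$ and all $\mathbf M_1,\ldots,\mathbf M_J$.*

(b) *Under the coverage condition, the central subspace is $\mathrm{Span}(\mathbf B)$.*

(c) *For $u\in\mathbb R^d$, each of the following is equivalent to $u\perp\mathcal S(f)$:*
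$$\mathrm E\{u'Z\,e^{\mathrm i\tau f(Z)}\}=0\ \text{ for all real }\tau;\qquad \mathrm E\{u'Z\,\mathbf 1(Y\le c)\}=0\ \text{ for all real }c.$$

For a family $h_1,\ldots,h_s$ we write $\boldsymbol\gamma_j=\boldsymbol\gamma(h_j)$. The number of directions missed in the worst case by the best family is
$$\Delta(s)=\min_{h_1,\ldots,h_s}\ \max_{f\in\mathcal P_{d,q}:\ \mathcal S(f)=\mathbb R^d}\ \{d-\dim\mathrm{Span}(\boldsymbol\gamma_1,\ldots,\boldsymbol\gamma_s)\}.$$
Let $s^*(d,q)$ be the smallest $s$ with $\Delta(s)=0$.

## 3. The Number of Transformations

### 3.1. Quadratic links

We start with an elementary case in which $d$ transformations are enough.

**Theorem 1.** *In model* (2.1), *let $f(z)=z'Az+a'z+a_0$ with $A$ symmetric, and let $h_j(y)=y^j$. Then*
$$\mathrm{Span}\{v_f(h_1),\ldots,v_f(h_s)\}=\mathrm{Span}(a,Aa,\ldots,A^{s-1}a).$$
*This space equals $\mathcal S(f)$ when $s\ge d$, and also whenever it contains $v_f(h_{s+1})$. In particular, $s^*(d,2)=d$.*

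For quadratic links, powers therefore generate the same sequence of subspaces as the iterative Hessian transformation of Cook and Li (2002).

### 3.2. A lower bound for all transformations

Call $v:\mathcal P_{d,q}\to\mathbb R^d$ a *vector rule* if it is continuous in the coefficients of $f$ and
$$v(f\circ O)=O'v(f)\quad\text{for every orthogonal }O.\tag{3.1}$$
The map $f\mapsto v_f(h)$ is a vector rule. So is $f\mapsto\mathrm E\{\mathbf B'\mathbf x_tH(\mathbf Y)\}$, for any measurable $H:\mathbb R^T\to\mathbb R$ of polynomial growth, and so are sums of such maps. Here (3.1) follows from rotation invariance of the covariates. Continuity holds because averaging over the normal errors turns $H$ into a continuous function of polynomial growth. Slices at quantiles of $Y$ also give vector rules, since these quantiles are continuous in $f$ and unchanged by rotation.

For integers $\ell\ge2$ and $L\ge L_0\ge1$ with $L(\ell+2)\le d$, put
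$$K=\ell^{\,q}\sum_{j\text{ odd}}\binom{L_0}{j}\binom{L-L_0}{q-j}.\tag{3.2}$$

**Theorem 2.** *Let $q\ge3$, $1\le r\le\ell L_0$ and $rs<K$. For any vector rules $v_1,\ldots,v_s$, there is an $f\in\mathcal P_{d,q}$ that satisfies the coverage condition and has*
$$\dim\mathrm{Span}\{v_1(f),\ldots,v_s(f)\}\le d-r.$$

The theorem uses only continuity and symmetry. The obstruction therefore remains if visits are reweighted or the responses are transformed jointly.

### 3.3. Attaining the bound

**Theorem 3.** *Fix $d$, $q$ and $\sigma$ in model* (2.1).

(a) *For Lebesgue almost every $(c_1,\ldots,c_{N+1})$, the indicators $I_l(y)=\mathbf 1(y\le c_l)$ satisfy*
$$\mathrm{Span}\{v_f(I_1),\ldots,v_f(I_{N+1})\}=\mathcal S(f)\quad\text{for all }f\in\mathcal P_{d,q}.$$

(b) *Fix such cut points and any $s\ge1$. For almost every $(N+1)\times s$ matrix $\Lambda$, the step functions $h_j=\sum_l\Lambda_{lj}I_l$ satisfy*
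$$\dim\mathcal S(f)-\dim\mathrm{Span}\{v_f(h_1),\ldots,v_f(h_s)\}\le\lfloor N/s\rfloor\quad\text{for all }f\in\mathcal P_{d,q}.$$

The exceptional null sets do not depend on $f$, so one random draw serves every link. For $q\ge3$, Theorems 2 and 3 give
$$\min\Big\{\ell L_0,\Big\lfloor\frac{K-1}{s}\Big\rfloor\Big\}\le\Delta(s)\le\min\Big\{d,\Big\lfloor\frac Ns\Big\rfloor\Big\},\qquad K\le s^*(d,q)\le N+1.\tag{3.3}$$

**Corollary 1.** *In model* (2.1), *fix $q\ge3$ and let $d\to\infty$.*

(a) *If $q$ is odd, then $s^*(d,q)=\{1+O(d^{-1/2})\}d^q/q!$. Moreover, uniformly in $s$ and up to an additive error of at most one,*
$$\Delta(s)=\{1+O(d^{-1/2})\}\min\Big\{d,\frac{d^q}{q!\,s}\Big\}.$$

(b) *If $q$ is even, then $\{1/2-o(1)\}d^q/q!\le s^*(d,q)\le\{1+o(1)\}d^q/q!$.*

### 3.4. Power transformations

Powers are optimal for quadratic links. For each fixed higher degree and large $d$, they are far from optimal.

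Let $d\ge4$, $q\ge3$, $m=\lfloor d/2\rfloor$ and $k=q-1$. Pair the coordinates as $\zeta_l=(z_{2l-1}+\mathrm iz_{2l})/\sqrt2$, $l=1,\ldots,m$. For $\omega\in\mathbb C$, define $f_\omega\in\mathcal P_{d,q}$ by
$$f_\omega(z)=2\,\mathrm{Re}\Big(\zeta_1^q+\sum_{l=1}^{m-1}\zeta_l^k\bar\zeta_{l+1}+\omega\zeta_m^k\Big)+z_d\,\mathbf 1(d\text{ odd}).\tag{3.4}$$

**Theorem 4.** *In model* (2.1), *let $f=f_\omega$, $h_j(y)=y^j$ and $s_0=2(q-1)^{m-1}$.*

(a) *Let $H$ be any polynomial on $\mathbb R^T$ of total degree less than $s_0$. If $d$ is even, then $\mathrm E\{\mathbf XH(\mathbf Y)\}=\mathbf 0$, and hence $\boldsymbol\gamma_1=\cdots=\boldsymbol\gamma_{s_0-1}=\mathbf 0$. If $d$ is odd, then $\boldsymbol\gamma_1=\mathbf Be_d$, and every column of $\mathrm E\{\mathbf XH(\mathbf Y)\}$ is a multiple of $\boldsymbol\gamma_1$.*

(b) *For almost every $\omega$, the coverage condition holds and $\mathrm{Span}(\boldsymbol\gamma_1,\ldots,\boldsymbol\gamma_s)=\mathrm{Span}(\mathbf B)$ for $s=4(q-1)^m$.*

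For these links, the number of consecutive powers needed lies between $2(q-1)^{m-1}$ and $4(q-1)^m$. Part (a) shows that products of responses from different visits do not shorten the delay.

For even $d$, another working link $\mu$ does not help either. Suppose that $\mu$ is differentiable at zero and the working variance is a positive constant when $\mathbf b=\mathbf 0$. Each moment block at $\mathbf b=\mathbf 0$ is then a constant multiple of $\mathbf X\mathbf M_l\{h_j(\mathbf Y)-\mu(0)\mathbf 1\}$, which has mean zero for $j<s_0$. If the population minimizer is unique, as Bi and Qu (2015) assume, it must be zero.

These results do not conflict with the sufficient condition for exhaustiveness given by Bi and Qu. That condition asks for powers whose central mean subspaces are one-dimensional. In (2.1), $\mathrm E(Y^j\mid Z)$ is a nonconstant polynomial in $f(Z)$, so it depends on every direction on which $f$ does.

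## 4. Implementation

### 4.1. Selection of $s$

Consider increasing $s$ until the distance from $\boldsymbol\gamma_s$ to $\mathrm{Span}(\boldsymbol\gamma_1,\ldots,\boldsymbol\gamma_{s-1})$ vanishes. By Theorem 1, this rule is exact for powers and quadratic links. By Theorem 4, it fails for cubic links even when the $\boldsymbol\gamma_j$ are known without error. For $d=21$ and almost every $\omega$, the distance is zero for $s=2,\ldots,1023$, while 20 of the 21 directions are still missing.

Changing the family does not justify $s=d$. Take $q=3$, $d=60$, $\ell=18$ and $L=L_0=3$ in Theorem 2. For any 107 transformations, there is a cubic satisfying the coverage condition for which they recover at most 6 of the 60 directions. Table 1 lists further values.

Table 1. Bounds on the number of transformations that is exhaustive for all cubic links satisfying the coverage condition. The first row uses $L_0=L$, with $(\ell,L)=(3,4),(4,5),(8,6)$.

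| | $d=20$ | $d=30$ | $d=60$ |
|---|---|---|---|
| Any family needs at least | 108 | 640 | 10,240 |
| Random indicators need at most | 1,772 | 5,457 | 39,712 |
| Consecutive powers need at least | 1,024 | 32,768 | $2^{30}$ |

### 4.2. Algorithm

When $d$ and a bound $q$ on the degree are available, Theorem 3 gives the following procedure.

(i) Draw $N+1$ cut points independently from a distribution with a density.

(ii) Estimate $\boldsymbol\gamma_j$ for each indicator, using the identity working link.

(iii) Take the leading $d$ eigenvectors of $\sum_j\hat{\boldsymbol\gamma}_j\hat{\boldsymbol\gamma}_j'$.

With probability one, the population version of this matrix has column space $\mathrm{Span}(\mathbf B)$ for every $f\in\mathcal P_{d,q}$ satisfying the coverage condition. Consistent estimators in (ii) therefore give a consistent estimator of the central subspace.

## 5. Discussion

In model (2.1), the working correlation does not change which directions the transformation method recovers. That is decided by the transformations, and for fixed $q\ge3$ their number must be of order $d^q$ in the worst case. This is the cost of taking only one vector from each transformation. Our lower bounds do not apply to methods that extract a whole subspace from one transformation, such as the ensemble of Yin and Li (2011) or the second-moment method of Chen and Meka (2020).

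Three questions are not settled here. For even $q$, a factor of two separates the bounds in Corollary 1. For powers, Theorem 4 gives the exponential order for the links (3.4), but we prove no matching upper bound over all of $\mathcal P_{d,q}$. Finally, Theorem 3 guarantees the rank of the population matrix but does not bound its $d$th eigenvalue from below, so it gives no uniform sample size guarantee.

## Appendix

### A.1. Proof of Lemma 1

(a) The vector $\mathbf x_{t'}-R_{t't}\mathbf x_t$ has mean zero and is independent of $(\mathbf x_t,\varepsilon_t)$. Also, $(\mathbf I-\mathbf B\mathbf B')\mathbf X$ has mean zero and is independent of $\mathbf Y$. Hence $\mathrm E\{\mathbf x_{t'}h(Y_t)\}=R_{t't}\mathbf Bv_f(h)$, and
$$\mathrm E\mathbf g_l(\mathbf b)=\mathrm{tr}(\mathbf M_l\mathbf R)\{\mathbf Bv_f(h)-\mathbf b\}.$$
Since $\mathrm{tr}(\mathbf M_0\mathbf R)=T$, the function $Q$ vanishes exactly at $\mathbf Bv_f(h)$.

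(b) Clearly $\mathrm{Span}(\mathbf B)$ is a dimension reduction subspace. Let $\mathbf P$ be the orthogonal projection onto any other one. By normality, $(\mathbf I-\mathbf P)\mathbf X$ is independent of $\mathbf P\mathbf X$, and hence of $(\mathbf P\mathbf X,\mathbf Y)$. Thus $(\mathbf I-\mathbf P)\mathbf Bv_f(h)=\mathbf 0$ for all $h$, and coverage gives $\mathbf P\mathbf B=\mathbf B$.

(c) Consider the finite signed measure $E\mapsto\mathrm E\{u'Z\,\mathbf 1(Y\in E)\}$. It vanishes if and only if $u\perp\mathcal S(f)$. Its Fourier transform is the first expression in (c) times $e^{-\sigma^2\tau^2/2}$, and its distribution function is the second expression. ∎

### A.2. Proof of Theorem 1

Write $v_j=\mathrm E(ZY^j)$, so that $v_0=0$. Stein's identity gives
$$v_j=j\,\mathrm E\{Y^{j-1}(2AZ+a)\}=2jAv_{j-1}+j\,\mathrm E(Y^{j-1})a.$$
Let $\mathcal K_j=\mathrm{Span}(a,\ldots,A^{j-1}a)$ and $\mathcal K_0=\{0\}$. By induction, $v_j-2^{j-1}j!A^{j-1}a\in\mathcal K_{j-1}$. This proves the identity of spans.

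The space $\mathcal K_d$ is invariant under $A$. Let $O$ be the identity on $\mathcal K_d$ and minus the identity on its orthogonal complement. Then $O$ commutes with $A$ and fixes $a$, so $f\circ O=f$. By (3.1), every $v_f(h)$ lies in $\mathcal K_d$, and hence $\mathcal S(f)=\mathcal K_d$.

If $\mathcal K_{s+1}=\mathcal K_s$, then $\mathcal K_s$ is invariant under $A$ and equals $\mathcal K_d$. Finally, coverage holds when $A$ is diagonal with distinct entries and $a$ has no zero entry. At least $d$ vectors are needed in that case. ∎

### A.3. Proof of Theorem 2

We construct a cubic $f_+$ that is invariant under a reflection. We then show that every small perturbation of $f_+$ from a certain $K$-dimensional space of odd polynomials satisfies the coverage condition.

**Step 1. A cubic with many critical points.** Choose distinct unit vectors $\nu_1,\ldots,\nu_\ell\in\mathbb R^2$ with polar angles in $[0,\pi/3]$. For $(a,b)\in\mathbb R^\ell\times\mathbb R^2$, let
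$$F(a,b)=\sum_{i=1}^\ell a_i^2(\nu_i'b-1)-\tfrac12\|b\|^2,\qquad w=\sum_{i=1}^\ell a_i^2\nu_i.$$
Then $\partial F/\partial a_i=2a_i(\nu_i'b-1)$ and $\nabla_bF=w-b$.

At a critical point, $\nu_i'b=1$ for every $i$ in the support $I$ of $a$. A line meets the unit circle at most twice, so $|I|\le2$. Solving the equations shows that the critical points are those with $b=w$ and
$$a=0,\qquad a=\pm e_i,\qquad\text{or}\qquad a=\frac{\pm e_i\pm e_j}{(1+\nu_i'\nu_j)^{1/2}}\quad(i\ne j).\tag{A.1}$$
In each case $\nu_l'b\neq1$ for $l\notin I$.

The Hessian has $bb$ block $-\mathbf I_2$, whose Schur complement is
$$2\,\mathrm{diag}(\nu_i'b-1)+4(a_ia_j\nu_i'\nu_j)_{i,j}.$$
At a critical point this matrix is block diagonal. Outside $I$ it has nonzero diagonal entries. On $I$ it is four times the Gram matrix of the linearly independent vectors $a_i\nu_i$. All critical points are therefore nondegenerate.

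We next show that $\|\nabla F(x)\|\ge C_1\|x\|-C_2$ for $x=(a,b)$ and some constants $C_1,C_2>0$. Otherwise there is a sequence with $\|x\|\to\infty$ and $\|\nabla F(x)\|=o(\|x\|)$. Along it $b=w+o(\|x\|)$, which forces $\|a\|\to\infty$. Since $\|a\|^2/2\le\|w\|\le\|a\|^2$, we obtain $\|x\|\sim\|w\|$ and
$$a'\nabla_aF=2(w'b-\|a\|^2)=\{2+o(1)\}\|w\|^2.$$
But $|a'\nabla_aF|\le\|a\|\,o(\|x\|)=o(\|w\|^2)$, a contradiction.

Now divide the coordinates of $z\in\mathbb R^d$ into $L$ blocks $(a^{(1)},b^{(1)}),\ldots,(a^{(L)},b^{(L)})$ and $d-L(\ell+2)$ remaining coordinates $y_j$. Put
$$f_0(z)=\sum_{l=1}^LF(a^{(l)},b^{(l)})+\sum_j(y_j^3/3-y_j).$$
Its gradient satisfies a lower bound of the same form. Its critical set $\mathcal C_0$ is a finite product set of nondegenerate points, and has two properties.

(P1) No nonzero linear function vanishes on $\mathcal C_0$.

(P2) No nonzero polynomial in $a^{(1)},\ldots,a^{(L)}$ of degree at most two in each block vanishes on $\mathcal C_0$.

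For (P1), the differences of the points $(0,0)$ and $(\pm e_i,\nu_i)$ span $\mathbb R^{\ell+2}$, and each $y_j$ takes both values $\pm1$. For (P2), a polynomial of degree at most two that vanishes at the points (A.1) is zero. Indeed, the three kinds of points eliminate in turn the constant, the linear and square terms, and the cross terms. A tensor product of injective evaluation maps is injective, which gives (P2).

**Step 2. Separating the critical values.** Let $z^o$ consist of the $\ell L_0$ coordinates $a^{(1)},\ldots,a^{(L_0)}$, and let $z^e$ consist of all the others. Let $O(z^o,z^e)=(-z^o,z^e)$, so that $f_0\circ O=f_0$.

The $O$-invariant functions $z^e_i$ and $z_i^oz_j^o$ separate the orbits $\{z,Oz\}$. Hence some linear combination $P$ of them takes distinct values on distinct orbits in $\mathcal C_0$. Put $f_+=f_0+\delta P$.

For small $\delta>0$, the gradient of $f_+$ still grows at least linearly, so its critical points lie in a fixed ball. By the implicit function theorem, they are nondegenerate perturbations $z(\delta)$ of the points $z\in\mathcal C_0$. They satisfy $(Oz)(\delta)=Oz(\delta)$ and
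$$f_+(z(\delta))=f_0(z)+\delta P(z)+O(\delta^2).$$
Thus distinct orbits have distinct critical values when $\delta$ is small. Properties (P1) and (P2) say that certain finite matrices have full column rank, so they also persist. Fix such a $\delta$, and let $\mathcal C$ be the critical set of $f_+$.

**Step 3. Stationary phase.** We use the following standard formula (Hörmander (1990, Theorem 7.7.5)). Suppose that a smooth real phase $\phi$ has a single, nondegenerate critical point $z$ in a small neighborhood supporting a smooth amplitude $\chi$. Let $D_z$ be the Hessian at $z$, and $\mathrm{sgn}\,D_z$ its signature. Then, as $\tau\to\infty$,
$$\int\chi e^{\mathrm i\tau\phi}=(2\pi/\tau)^{d/2}|\det D_z|^{-1/2}e^{\mathrm i\pi\,\mathrm{sgn}(D_z)/4}e^{\mathrm i\tau\phi(z)}\{\chi(z)+O(\tau^{-1})\}.$$

Take $\phi=f_+$, and apply a partition of unity to a polynomial $G$ times the normal density. On the part away from $\mathcal C$, the amplitude is a Schwartz function and $\|\nabla f_+\|$ is bounded below. All derivatives of $\nabla f_+/\|\nabla f_+\|^2$ have polynomial growth there. Repeated integration by parts shows that this part decays faster than any power of $\tau$. Therefore
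$$\mathrm E\{G(Z)e^{\mathrm i\tau f_+(Z)}\}=\tau^{-d/2}\Big\{\sum_{z\in\mathcal C}\kappa_zG(z)e^{\mathrm i\tau f_+(z)}+O(\tau^{-1})\Big\},\tag{A.2}$$
where $\kappa_z=\kappa_{Oz}\ne0$.

A finite trigonometric sum with distinct frequencies tends to zero only if all its coefficients vanish. By Step 2, it follows that
$$G\circ O=G\ \text{ and }\ \mathrm E\{G(Z)e^{\mathrm i\tau f_+(Z)}\}=o(\tau^{-d/2})\quad\Longrightarrow\quad G=0\text{ on }\mathcal C.\tag{A.3}$$

**Step 4. A sphere of links with coverage.** Consider products of $q$ of the $a$-coordinates, taken from $q$ distinct blocks, with an odd number of these blocks among the first $L_0$. Their span has dimension $K$, by (3.2). Every $g$ in the span satisfies $g\circ O=-g$. Let $\mathbb S$ be the unit sphere for the Euclidean norm of the coefficients.

We claim that there is an $\eta>0$ such that $\mathcal S(f_++\eta g)=\mathbb R^d$ for all $g\in\mathbb S$.

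Suppose not. By Lemma 1(c), there are $\eta_n\downarrow0$, $g_n\in\mathbb S$ and $u_n\ne0$ such that
$$\mathrm E\big[u_n'Z\,e^{\mathrm i\tau\{f_+(Z)+\eta_ng_n(Z)\}}\big]=0\quad\text{for all }\tau.$$
Write $u_n=(\alpha_n,\eta_n\beta_n)$ in the coordinates $(z^o,z^e)$, and rescale so that $\|\alpha_n\|^2+\|\beta_n\|^2=1$. Terms that are odd under $O$ have mean zero. Dropping them and dividing by $\eta_n$ gives
$$\mathrm E\Big[\Big\{\beta_n'Z^e\cos(\tau\eta_ng_n)+\mathrm i\,\alpha_n'Z^o\,\frac{\sin(\tau\eta_ng_n)}{\eta_n}\Big\}e^{\mathrm i\tau f_+}\Big]=0.$$
Pass to a subsequence along which $(\alpha_n,\beta_n,g_n)\to(\alpha,\beta,g)$. By dominated convergence, for every $\tau$,
$$\mathrm E(\beta'Z^e\,e^{\mathrm i\tau f_+})+\mathrm i\tau\,\mathrm E\{(\alpha'Z^o)\,g\,e^{\mathrm i\tau f_+}\}=0.\tag{A.4}$$

By (A.2), the first expectation is $O(\tau^{-d/2})$, so the second is $O(\tau^{-d/2-1})$. The polynomial $(\alpha'z^o)g(z)$ is $O$-invariant, and so it vanishes on $\mathcal C$ by (A.3). It has degree at most two in each block, so it is the zero polynomial by (P2). Since $g\ne0$, we have $\alpha=0$. Now (A.4), (A.3) and (P1) give $\beta=0$. This contradicts $\|\alpha\|^2+\|\beta\|^2=1$ and proves the claim.

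**Step 5. The missed directions.** Fix $r$ of the coordinates in $z^o$. Map $g\in\mathbb S$ to the point of $\mathbb R^{rs}$ that lists these coordinates of $v_j(f_++\eta g)$, for $j=1,\ldots,s$. The map is continuous. It is odd by (3.1), because $(f_++\eta g)\circ O=f_+-\eta g$.

The Borsuk–Ulam theorem states that a continuous odd map from the unit sphere of $\mathbb R^K$ to a Euclidean space of dimension less than $K$ has a zero. Since $rs<K$, a zero $g$ exists. The link $f=f_++\eta g$ belongs to $\mathcal P_{d,q}$ and satisfies the coverage condition. All of $v_1(f),\ldots,v_s(f)$ vanish in the same $r$ coordinates. ∎

### A.4. Proofs of Theorem 3 and Corollary 1

Write $f_\theta$ for the polynomial with coefficient vector $\theta\in\mathbb R^N$. We use the fact that a continuously differentiable image of an open subset of a Euclidean space is a null set in any Euclidean space of higher dimension.

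(a) Let $\Phi$ be the standard normal distribution function, and put
$$\psi(\theta,c)=\mathrm E\Big[Z_1\Phi\Big\{\frac{c-f_\theta(Z)}\sigma\Big\}\Big].$$
Differentiation under the expectation shows that $\psi$ is smooth in $(\theta,c)$. It is entire in $c$, because $\Phi$ is entire and bounded on each horizontal strip.

Suppose that $\psi(\theta,\cdot)$ is not identically zero. Each of its zeros has finite order, and so $(\theta,c)$ lies in one of the sets
$$\{(\theta,c):\partial_c^{\,j-1}\psi=0,\ \partial_c^{\,j}\psi\ne0\},\qquad j\ge1.$$
By the implicit function theorem, these sets are covered by countably many graphs $c=\chi(\theta)$ of smooth functions on open subsets of $\mathbb R^N$.

Suppose that the cut points fail for some $f$. Then a unit vector $u\in\mathcal S(f)$ is orthogonal to every $v_f(I_l)$. The class $\mathcal P_{d,q}$ is invariant under orthogonal changes of coordinates, so by (3.1) we may take $u=e_1$. Write $f=f_\theta$. Then $\psi(\theta,c_l)=0$ for all $l$, whereas $\psi(\theta,\cdot)\not\equiv0$ by Lemma 1(c). Hence
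$$(c_1,\ldots,c_{N+1})=(\chi_1(\theta),\ldots,\chi_{N+1}(\theta))$$
for some $\chi_1,\ldots,\chi_{N+1}$ from the countable collection. The failing cut points thus lie in countably many smooth images of open subsets of $\mathbb R^N$. They form a null set in $\mathbb R^{N+1}$.

(b) Put $r=\lfloor N/s\rfloor+1$, so that $rs>N$. There is nothing to prove if $r>d$. If $\Lambda$ fails for some $f$, an $r$-dimensional subspace of $\mathcal S(f)$ is orthogonal to every $v_f(h_j)$. As before, we may take this subspace to be $\mathrm{Span}(e_1,\ldots,e_r)$, and write $f=f_\theta$.

Let $V(\theta)$ consist of the first $r$ rows of the matrix $(v_f(I_1),\ldots,v_f(I_{N+1}))$. It is smooth in $\theta$. At a failing $\theta$ it has rank $r$ by (a), and $V(\theta)\Lambda=0$.

On the open set where a given $r\times r$ minor of $V(\theta)$ is nonzero, this equation expresses $r$ rows of $\Lambda$ smoothly in terms of $\theta$ and the other rows. The failing matrices therefore lie in finitely many smooth images of open sets of dimension
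$$N+(N+1-r)s<(N+1)s.$$
They form a null set. ∎

For Corollary 1, take $\ell=L=\lfloor\sqrt d\rfloor-1$. Then $L(\ell+2)\le d$ and $\ell L=d\{1+O(d^{-1/2})\}$. For odd $q$, take $L_0=L$, which gives
$$K=\ell^q\binom Lq=\{1+O(d^{-1/2})\}\frac{d^q}{q!}.$$
For even $q$, take $L_0=\lfloor L/2\rfloor$. Since $\sum_{j\text{ odd}}\binom qj=2^{q-1}$, we obtain $K=\{1/2+o(1)\}d^q/q!$. Both parts follow from (3.3) and $N=\{1+O(d^{-1})\}d^q/q!$. ∎

### A.5. Proof of Theorem 4

Write $\zeta_i^{(1)}=\zeta_i$ and $\zeta_i^{(-1)}=\bar\zeta_i$. Number the terms in the parentheses of (3.4) as $0,1,\ldots,m$. Thus term $0$ is $\zeta_1^q$ and term $m$ is $\omega\zeta_m^k$.

(a) The part of $\mathbf X$ orthogonal to $\mathbf B$ contributes zero. It therefore suffices to consider $\zeta_i^{(\xi)}$, with $\xi=\pm1$, multiplied by a product of $j$ terms of $f_\omega$. The factors may come from different visits. The errors, and $z_d$ when $d$ is odd, are independent of the $\zeta_l$.

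Multiplying $\zeta_l$ by the same unit complex number at all visits preserves the joint distribution. A monomial thus has mean zero unless, for every $l$, it contains $\zeta_l$ and $\bar\zeta_l$ equally often. Let $n_l$ be the number of uses of term $l$ minus the number of uses of its conjugate. The balance conditions are
$$qn_0+kn_1+\xi\mathbf 1(i=1)=0,\qquad kn_l-n_{l-1}+\xi\mathbf 1(i=l)=0\quad(2\le l\le m).$$
Equivalently,
$$n_l=k^{m-l}n_m+\xi k^{i-1-l}\mathbf 1(l<i)\quad(1\le l\le m),\qquad -qn_0=k^mn_m+\xi k^{i-1}.$$
Because $k\equiv-1\pmod q$, an integer solution exists exactly when
$$n_m\equiv\xi(-1)^{m-i}\pmod q.\tag{A.5}$$
In particular $n_m\ne0$, and $-n_0,n_1,\ldots,n_m$ all have the same sign.

Define
$$A_r=\frac{k^r}q+\sum_{l=0}^{r-1}k^l=\frac{2k^{r+1}}{k^2-1}-\frac1{k-1},\qquad r\ge0.$$
This sequence is positive and increasing, and $A_r=kA_{r-1}+1$. Summing the absolute values of the $n_l$ gives
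$$j\ge\sum_{l=0}^m|n_l|=|n_m|A_m+\xi\,\mathrm{sgn}(n_m)A_{i-1}.\tag{A.6}$$
If $|n_m|\ge2$, the right side exceeds $A_m$. If $|n_m|=1$, then (A.5) and $q\ge3$ show that it equals $A_m+(-1)^{m-i}A_{i-1}$. In either case,
$$j\ge A_m-A_{m-2}=2k^{m-1}=s_0.$$

Hence $\mathrm E\{\zeta_i^{(\xi)}H(\mathbf Y)\}=0$ for every $i$ and $\xi$, at every visit, when $\deg H<s_0$. For odd $d$ only the coordinate $z_d$ remains, and $\mathrm E(Z_dY)=1$. This proves (a).

(b) Expand $2\,\mathrm{Re}$ in (3.4) as a sum of terms and their conjugates, and replace $\bar\omega$ by a separate variable $\tilde\omega$. Call the result $f_{\omega,\tilde\omega}$. Since $\mathrm E(\zeta_l^a\bar\zeta_l^b)=a!\,\mathbf 1(a=b)$, each moment
$$\mu_j(i,\xi)=\mathrm E\{\zeta_i^{(\xi)}f_{\omega,\tilde\omega}(Z)^j\}$$
is a polynomial in $(\omega,\tilde\omega)$ with nonnegative coefficients.

Evaluate these moments at $(\omega,\tilde\omega)=(1,0)$. Only products with $n_m>0$ then contribute. By (A.5), the smallest possible $n_m$ is $1$ if $\xi=(-1)^{m-i}$, and $k$ otherwise.

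The bound (A.6) is attained by taking $|n_l|$ copies of term $l$ or of its conjugate, according to the sign of $n_l$. The resulting monomial has positive mean, and there is no cancellation. The first $j$ with $\mu_j(i,\xi)\ne0$ is therefore
$$j(i,\xi)=\begin{cases}A_m+\xi A_{i-1},&\xi=(-1)^{m-i},\\ kA_m+\xi A_{i-1},&\xi=-(-1)^{m-i}.\end{cases}$$

These $2m$ integers are distinct. Within either case, this holds because the $A_{i-1}$ are positive and distinct. Across the two cases, $A_m>2A_{m-1}$ gives $A_m+A_{m-1}<kA_m-A_{m-1}$. They also satisfy
$$j(i,\xi)\le kA_m+A_{m-1}\le\frac{2(k^2+1)}{k^2-1}\,k^m\le4k^m.$$
For odd $d$, add the sequence $\mathrm E(Z_df_{\omega,\tilde\omega}^j)$. Its first nonzero index is $j=1$, which differs from all the others.

Form the $d\times d$ matrix whose rows are these $d$ moment sequences, evaluated at the $d$ first nonzero indices. Order the rows and columns by those indices. At $(1,0)$ the matrix is triangular with positive diagonal, so its determinant $D(\omega,\tilde\omega)$ is a nonzero polynomial.

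It follows that $D(\omega,\bar\omega)$ is a nonzero polynomial in $(\mathrm{Re}\,\omega,\mathrm{Im}\,\omega)$, and so it vanishes only on a null set. Outside that set, the vectors $\mathrm E\{Zf_\omega(Z)^j\}$ with $j\le4k^m$ span $\mathbb R^d$. Finally,
$$\mathrm E(ZY^j)=\sum_{l=1}^j\binom jl\mathrm E(\varepsilon^{j-l})\,\mathrm E\{Zf_\omega(Z)^l\}$$
is a triangular relation with unit diagonal. The vectors $\mathrm E(ZY^j)$ with $j\le4k^m$ therefore span $\mathbb R^d$ as well. This gives the coverage condition and, by Lemma 1(a), the stated span. ∎

## References

Bi, X. and Qu, A. (2015). Sufficient dimension reduction for longitudinal data. *Statist. Sinica* **25**, 787-807.

Chen, S. and Meka, R. (2020). Learning polynomials in few relevant dimensions. *Proc. Mach. Learn. Res.* **125**, 1161-1227.

Cook, R. D. and Li, B. (2002). Dimension reduction for conditional mean in regression. *Ann. Statist.* **30**, 455-474.

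Cook, R. D. and Ni, L. (2006). Using intra-slice covariances for improved estimation of the central subspace in regression. *Biometrika* **93**, 65-74.

Derksen, H. and Makam, V. (2020). An exponential lower bound for the degrees of invariants of cubic forms and tensor actions. *Adv. Math.* **368**, 107136.

DeVore, R. A., Howard, R. and Micchelli, C. (1989). Optimal nonlinear approximation. *Manuscripta Math.* **63**, 469-478.

Fung, W. K., He, X., Liu, L. and Shi, P. D. (2002). Dimension reduction based on canonical correlation. *Statist. Sinica* **12**, 1093-1114.

Hobby, C. R. and Rice, J. R. (1965). A moment problem in $L_1$ approximation. *Proc. Amer. Math. Soc.* **16**, 665-670.

Hörmander, L. (1990). *The Analysis of Linear Partial Differential Operators I.* 2nd edition. Springer-Verlag, Berlin.

Huang, D., Tian, S. and Lin, Q. (2023). On the structural dimension of sliced inverse regression. arXiv:2305.04340.

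Lee, J. D., Oko, K., Suzuki, T. and Wu, D. (2024). Neural network learns low-dimensional polynomials with SGD near the information-theoretic limit. arXiv:2406.01581.

Li, K. C. (1991). Sliced inverse regression for dimension reduction (with discussion). *J. Amer. Statist. Assoc.* **86**, 316-327.

Li, L. and Yin, X. (2009). Longitudinal data analysis using sufficient dimension reduction method. *Comput. Statist. Data Anal.* **53**, 4106-4115.

Qu, A., Lindsay, B. G. and Li, B. (2000). Improving generalised estimating equations using quadratic inference functions. *Biometrika* **87**, 823-836.

Sontag, E. D. (2002). For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *J. Nonlinear Sci.* **12**, 553-583.

Xu, K., Guo, W., Xiong, M., Zhu, L. and Jin, L. (2016). An estimating equation approach to dimension reduction for longitudinal data. *Biometrika* **103**, 189-203.

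Yin, X. and Cook, R. D. (2002). Dimension reduction for the conditional $k$-th moment in regression. *J. Roy. Statist. Soc. Ser. B* **64**, 159-176.

Yin, X. and Li, B. (2011). Sufficient dimension reduction based on an ensemble of minimum average variance estimators. *Ann. Statist.* **39**, 3392-3416.
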